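# Conjugation, enlargements and reflexivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Burachik and Svaiter attached to a maximal monotone operator $T$ on a real Banach space a family $\mathcal H(T)$ of norm lower semicontinuous convex functions, and a conjugation $\mathcal J$ acting on it. In a reflexive space, $\mathcal J$ is a bijection and sends the smallest element of the family to the biggest. We study what remains of this without reflexivity. We give a necessary and sufficient condition, valid for every $T$, for $\mathcal J$ to be a bijection. When $\mathcal H(T)$ is not a singleton, the condition becomes weak compactness of the $\varepsilon$-enlargement at an interior point of the domain, if there is such a point, and a double limit condition, if $T$ is a subdifferential. In every nonreflexive space, $\mathcal J$ fails to send the smallest element to the biggest for the duality maps of an open dense set of equivalent norms. Every such space also carries a Lipschitz convex function $f$ for which $\mathcal H(\partial f)$ is infinite and $\mathcal J$ is constant on it.

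**Keywords:** maximal monotone operators, enlargements, conjugation, weak compactness, reflexivity.

**Mathematics Subject Classification:** 47H05, 46B10, 46B03.

## 1 Introduction and Motivation

Let $X$ be a real Banach space and $f$ a proper lower semicontinuous (l.s.c.) convex function on $X$. The $\varepsilon$-subdifferential of $f$ is encoded by the convex function
$$(f\oplus f^*)(x,v):=f(x)+f^*(v).$$
Burachik and Svaiter [5] extended this description to any maximal monotone $T:X\rightrightarrows X^*$. The closed members of Svaiter's family of enlargements [15] correspond bijectively to a family $\mathcal H(T)$ of convex functions, which had appeared earlier in the work of Fitzpatrick [7]. Its minimum $\varphi_T$ encodes the biggest enlargement $T^\varepsilon$, and its maximum $\sigma_T$ encodes the smallest closed one.

The family is invariant under $\mathcal Jh(x,v):=h^*(v,x)$. According to [5, Remark 5.4], if $X$ is reflexive then

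1. $\mathcal J^2$ is the identity of $\mathcal H(T)$;
2. $\mathcal J$ is a bijection of $\mathcal H(T)$;
3. $\mathcal J\varphi_T=\sigma_T$.

Reflexivity is not always needed for identities of this kind. For instance, by [5, Theorem 6.1], a separable element of $\mathcal H(T)$ is a fixed point of $\mathcal J$ in any Banach space. We therefore ask: *for which operators is $\mathcal J$ a bijection, and in which spaces does the conjugation recover the smallest closed enlargement from the biggest?*

The first question is answered for all operators in Theorem 3.1. If $\mathcal H(T)$ is not a singleton, the answer takes a concrete form in two cases.

- If $x_0$ is interior to the domain of $T$ and $\varepsilon>0$, then $\mathcal J$ is a bijection exactly when $T^\varepsilon(x_0)$ is weakly compact (Theorem 3.2).
- If $T=\partial f$, then $\mathcal J$ is a bijection exactly when iterated limits of the duality product can be interchanged on bounded parts of the sublevel sets of $f$ and $f^*$ (Theorem 4.1).

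The answer to the second question is that item 3 holds for all operators only in reflexive spaces. In *every* nonreflexive space we prove two stronger facts.

- Item 3 fails for the duality maps of an open dense set of equivalent norms (Theorem 5.3).
- For some Lipschitz convex $f$, the $\varepsilon$-subdifferential is the biggest enlargement of $\partial f$ but not the smallest closed one. Then $\mathcal J$ maps the infinite family $\mathcal H(\partial f)$ to a single function (Theorem 6.1).

Several earlier works are related to ours. Svaiter [16] proved that $\mathcal J$ always has a fixed point in $\mathcal H(T)$. Conjugates on $X^*\times X^{**}$, and the distinction between norm and weak$^*$ closures, are used in [11, 17] to study maximality. Cheng and Luo [6] showed that an order reversing bijection of the cone of *all* proper l.s.c. convex functions forces reflexivity. That result does not apply to $\mathcal H(T)$, which can be very small. Borwein, Fitzpatrick and Girgensohn [3] found subdifferentials whose graphs are not norm$\times$weak$^*$ closed. Their phenomenon concerns nonconvex sets and already occurs in Hilbert space.

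The closest recent work is that of Armeniakos and Daniilidis [1] on operators with a single representation. There, item 3 is listed as folklore in arbitrary Banach spaces [1, (2.4)]. It is used to deduce that $\mathcal H(\partial f)$ is a singleton whenever $\varphi_{\partial f}=f\oplus f^*$ [1, Lemma 3.1]. Both assertions are correct for norm$\times$weak$^*$ l.s.c. representations. Our results show that, for the norm l.s.c. representations of [5], both fail in every nonreflexive space.

Section 2 collects notation and tools. Sections 3 and 4 deal with bijectivity, first for general operators and then for subdifferentials. Section 5 is devoted to duality maps, and Section 6 to the case of a constant $\mathcal J$.

## 2 Basic definitions and Preliminary Results

We regard $X$ as a subspace of $X^{**}$. We write $B_X$ for its closed unit ball, $\delta_A$ for the indicator function of a set $A$, and $\pi(x,v):=\langle x,v\rangle$. Topological terms refer to the norm unless another topology is named. Throughout, $T$ is maximal monotone, with graph $G(T)$ and domain $D(T)$.

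The family $\mathcal H(T)$ consists of the l.s.c. convex functions $h:X\times X^*\to\mathbb R\cup\{+\infty\}$ with $h\ge\pi$ everywhere and $h=\pi$ on $G(T)$. The enlargement associated with $h$ is
$$L^h(\varepsilon,x):=\{v\mid h(x,v)\le\langle x,v\rangle+\varepsilon\}.$$
We use the following facts from [5, Sections 3–6].

- $\mathcal H(T)$ is the set of l.s.c. convex functions lying between
$$\varphi_T(x,v):=\sup_{(y,w)\in G(T)}\{\langle y,v\rangle+\langle x,w\rangle-\langle y,w\rangle\}\quad\text{and}\quad \sigma_T:=\operatorname{cl}\operatorname{conv}(\pi+\delta_{G(T)}).$$
These are denoted $\Lambda_{B^T}$ and $\Lambda_{\overline{S^T}}$ in [5], and $T^\varepsilon(x)=L^{\varphi_T}(\varepsilon,x)$.
- $\mathcal J$ maps $\mathcal H(T)$ into itself and reverses the order. Moreover $\mathcal J^3=\mathcal J$ and $\mathcal J\sigma_T=\varphi_T$.
- $f\oplus f^*$ belongs to $\mathcal H(\partial f)$, is fixed by $\mathcal J$, and has the $\varepsilon$-subdifferential as its enlargement.

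The subscript $T$ is dropped when no confusion is possible. Note that
$$\sigma^*(u,z)=\sup_{(y,w)\in G(T)}\{\langle y,u\rangle+\langle z,w\rangle-\langle y,w\rangle\},\qquad (u,z)\in X^*\times X^{**}.\tag{1}$$

Let $\tau$ be the product of the norm topology of $X$ and the weak$^*$ topology of $X^*$. The function $\varphi$ is $\tau$-l.s.c.

Five classical results will be needed.

**(F1)** [13] $T$ is bounded on a neighborhood of each interior point of $D(T)$.

**(F2)** [4] Let $g$ be proper, l.s.c. and convex on a Banach space, $\eta>0$ and $y^*\in\partial_\eta g(y)$. Then some $(y_1,y_1^*)\in G(\partial g)$ satisfies $\|y_1-y\|\le\sqrt\eta$ and $\|y_1^*-y^*\|\le\sqrt\eta$.

**(F3)** [14, Proposition 1] If $a\in\partial f^*(w)\subseteq X^{**}$, there is a net $(x_i,w_i)$ in $G(\partial f)$ such that $\{x_i\}$ is bounded, $x_i\to a$ weak$^*$, and $w_i\to w$ in norm.

**(F4)** [8] Let $K$ be a compact Hausdorff space and $A\subseteq C(K)$ a bounded set. The pointwise closure of $A$ consists of continuous functions if and only if $\lim_n\lim_m a_n(k_m)=\lim_m\lim_n a_n(k_m)$ for all sequences in $A$ and $K$ for which both sides exist.

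**(F5)** [2] If $0<\eta<1/2$, $\|y\|=\|w\|=1$ and $\langle y,w\rangle\ge1-\eta^2/2$, there are $y',w'$ within $2\eta$ of $y,w$ with $\|y'\|=\|w'\|=\langle y',w'\rangle=1$.

We begin by restating our questions in terms of $\tau$.

**Proposition 2.1**

1. *On $\mathcal H(T)$, the following are equivalent: $\mathcal J$ is injective; $\mathcal J$ is surjective; $\mathcal J^2$ is the identity; every element is $\tau$-l.s.c.*
2. *$\mathcal J\varphi=\sigma$ if and only if $\sigma$ is $\tau$-l.s.c.*
3. *If $D(T)=X$, then $h\in\mathcal H(T)$ is $\tau$-l.s.c. if and only if all the sets $L^h(\varepsilon,x)$ are weak$^*$ closed.*

*Proof.* The $\tau$-continuous linear functionals are $(x,v)\mapsto\langle x,u\rangle+\langle y,v\rangle$, with $u\in X^*$ and $y\in X$. By the Fenchel–Moreau theorem, $\mathcal J^2h=h$ if and only if $h$ is $\tau$-l.s.c. Item 1 now follows from $\mathcal J^3=\mathcal J$, and item 2 from $\mathcal J\varphi=\mathcal J^2\sigma$.

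The condition in item 3 says that every $h(x,\cdot)$ is weak$^*$ l.s.c., so it is necessary. Assume it, and let $(x_\alpha,v_\alpha)\to(x,v)$ in $\tau$ with $h(x_\alpha,v_\alpha)\le r$. Let $T$ be bounded on $x+\rho B_X$, and put $t_\alpha:=\|x_\alpha-x\|/\rho$. Choose $y_\alpha\in x+\rho B_X$ with $x_\alpha+t_\alpha y_\alpha=(1+t_\alpha)x$, and $w_\alpha\in T(y_\alpha)$. By convexity,
$$h\Big(x,\frac{v_\alpha+t_\alpha w_\alpha}{1+t_\alpha}\Big)\le\frac{r+t_\alpha\langle y_\alpha,w_\alpha\rangle}{1+t_\alpha}.$$
In the limit, $h(x,v)\le r$. $\square$

**Remark 2.2** Translating $G(T)$ changes the elements of $\mathcal H(T)$ by a translation and a $\tau$-continuous affine term. Hence we may move any point of $G(T)$ to the origin without affecting the properties above. After doing so, $\varphi\ge0=\varphi(0,0)$.

## 3 Operators for which $\mathcal J$ is a bijection

The elements of $X^{**}$ that matter are those occurring in affine minorants of $\sigma$. Define
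$$\mathcal D(T):=\{z\in X^{**}\mid \sigma^*(u,z)<+\infty\text{ for some }u\in X^*\}.$$

**Theorem 3.1** *$\mathcal J$ is a bijection of $\mathcal H(T)$ if and only if $\mathcal H(T)$ is a singleton or the following condition holds:*

**(W)** *for all $z\in\mathcal D(T)$ and $r\in\mathbb R$, the function $(x,v)\mapsto\langle z,v\rangle$ is $\tau$-l.s.c. on $\{\varphi\le r\}$.*

*Proof.* The case of a singleton is trivial. Assume (W) and take $h\in\mathcal H(T)$. Then
$$\{h\le r\}=\bigcap_m\big(\{\varphi\le r\}\cap\{m\le r\}\big),$$
where $m$ runs over the continuous affine minorants of $h$. Each $m$ is also a minorant of $\sigma$, so it is $\tau$-l.s.c. on the $\tau$-closed set $\{\varphi\le r\}$. Thus $h$ is $\tau$-l.s.c., and Proposition 2.1 applies.

Now suppose that $\mathcal J$ is a bijection, that $\varphi(p_0)<\sigma(p_0)$ for some $p_0\in X\times X^*$, and that (W) fails. Then there are a continuous affine $m_1\le\sigma$, a number $r$, and a net $p_\alpha\to p$ in $(\{\varphi\le r\},\tau)$ such that $\limsup m_1(p_\alpha)<m_1(p)$. Since $\sigma$ is $\tau$-l.s.c., there is also a $\tau$-continuous affine $m_0\le\sigma$ with $m_0(p_0)>\varphi(p_0)$. For small $\eta>0$, the function $m:=(1-\eta)m_0+\eta m_1$ satisfies
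$$m\le\sigma,\qquad m(p_0)>\varphi(p_0),\qquad\limsup m(p_\alpha)<m(p).$$
In particular, $h:=\max\{\varphi,m\}\in\mathcal H(T)$.

Put $q_\alpha:=(1-\theta)p_0+\theta p_\alpha$ and $q:=(1-\theta)p_0+\theta p$. For small $\theta>0$,
$$\varphi(q_\alpha)\le(1-\theta)\varphi(p_0)+\theta r<m(q),\qquad \limsup m(q_\alpha)<m(q).$$
Therefore $\limsup h(q_\alpha)<m(q)\le h(q)$. So $h$ is not $\tau$-l.s.c., a contradiction. $\square$

When the domain has interior points, (W) can be read from one value of one enlargement.

**Theorem 3.2** *Let $x_0\in\operatorname{int}D(T)$ and $\varepsilon>0$. Then $\mathcal J$ is a bijection of $\mathcal H(T)$ if and only if $\mathcal H(T)$ is a singleton or $T^\varepsilon(x_0)$ is weakly compact.*

*Proof.* We may assume that $x_0=0$ and $0\in T(0)$. We show that (W) is equivalent to weak compactness of
$$K:=T^\varepsilon(0)=\{v\mid\varphi(0,v)\le\varepsilon\}.$$
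By (F1) there are $\rho,M>0$ with $\emptyset\ne T(y)\subseteq MB_{X^*}$ for $\|y\|\le\rho$. Using these points in the definition of $\varphi$, we get
$$\sigma(x,v)\ge\varphi(x,v)\ge\rho\|v\|-M\|x\|-M\rho.\tag{2}$$
Hence $K$ is weak$^*$ compact.

Assume (W), and take $z\in\rho B_{X^{**}}$. The convex function $x\mapsto\inf_v\{\sigma(x,v)-\langle z,v\rangle\}$ is proper by (2), and bounded above on $\rho B_X$. So it has a continuous affine minorant, which means that $z\in\mathcal D(T)$. Applying (W) to $z$ and $-z$, we see that $z$ is weak$^*$ continuous on $K$. The weak and weak$^*$ topologies thus agree on $K$, and $K$ is weakly compact.

Conversely, let $K$ be weakly compact and let $(x_\alpha,v_\alpha)\to(x,v)$ in $(\{\varphi\le r\},\tau)$. Fix $\theta\in(0,1]$ with $\theta\|x\|\le\rho$, and $w\in T(-\theta x)$. Write $\theta(x-x_\alpha)=t_\alpha y_\alpha$ with $\|y_\alpha\|\le\rho$ and $0\le t_\alpha\to0$, and take $w_\alpha\in T(y_\alpha)$. Eventually, $\varphi\le\max\{r,M\rho\}$ at each of the points
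$$\theta(x_\alpha,v_\alpha),\qquad(-\theta x,w),\qquad t_\alpha(y_\alpha,w_\alpha),$$
and hence at their average, whose first coordinate is $0$. By convexity, $\{v'\mid\varphi(0,v')\le k\varepsilon\}\subseteq kK$ for $k\ge1$. So the weak$^*$ convergent net $\theta v_\alpha+w+t_\alpha w_\alpha$ eventually lies in a fixed multiple of $K$, and therefore converges weakly. It follows that $v_\alpha\to v$ weakly, which gives (W). $\square$

**Corollary 3.3** *Let $T=\partial(\frac12\|\cdot\|^2)$ be the duality map. Then $\mathcal J$ is a bijection of $\mathcal H(T)$ if and only if $X$ is reflexive.*

*Proof.* We may assume $X\ne\{0\}$. Here $\varphi(0,v)=\sup_y\{\langle y,v\rangle-\|y\|^2\}=\|v\|^2/4$, whereas the separable element takes the value $\|v\|^2/2$. So $\mathcal H(T)$ is not a singleton, and $T^\varepsilon(0)=2\sqrt\varepsilon\,B_{X^*}$. $\square$

## 4 The case of a subdifferential

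In this section $f$ is any proper l.s.c. convex function on $X$ and $T=\partial f$. No interiority is assumed.

**Theorem 4.1** *$\mathcal J$ is a bijection of $\mathcal H(\partial f)$ if and only if $\mathcal H(\partial f)$ is a singleton or the following condition holds:*

**(DL)** *for all bounded sequences $\{x_n\}\subseteq X$ and $\{v_m\}\subseteq X^*$ with $\sup_n f(x_n)<+\infty$ and $\sup_m f^*(v_m)<+\infty$,*
$$\lim_n\lim_m\langle x_n,v_m\rangle=\lim_m\lim_n\langle x_n,v_m\rangle$$
*whenever both sides exist.*

Condition (W) is one-sided and involves unbounded nets, while (DL) is two-sided and involves only bounded sets. Two lemmas will let us pass from one to the other.

Condition (DL) is unaffected by translations of $G(\partial f)$, as one sees by passing to subsequences. So we assume that $f$ and $f^*$ are nonnegative and vanish at the origin. Define
$$C:=\{x\in B_X\mid f(x)\le1\},\qquad K:=\{v\in B_{X^*}\mid f^*(v)\le1\},$$
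$$V:=\{z\in X^{**}\mid z|_K\text{ is weak}^*\text{ continuous}\}.$$
The set $K$ is convex and weak$^*$ compact, and $V$ is a closed subspace containing $X$. Let $R\subseteq X^{**}$ be the range of $\partial f^*$. From (1) and (F3),
$$\sigma^*(u,z)\ge\langle a,u\rangle+\langle z,w\rangle-\langle a,w\rangle\qquad\text{whenever }a\in\partial f^*(w).\tag{3}$$

**Lemma 4.2** *We have $R\subseteq\operatorname{dom}f^{**}\subseteq\mathcal D(\partial f)\subseteq\overline R$. Moreover, (DL) holds if and only if $R\subseteq V$.*

*Proof.* The first inclusion is clear. The second follows from $\sigma^*(u,z)\le f^*(u)+f^{**}(z)$.

For the third, suppose that $d:=\operatorname{dist}(z,R)>0$, and take $u\in X^*$ and $\lambda>0$. The function $f^*+\frac\lambda2\|\cdot-u\|^2-z$ is bounded below on $X^*$. By (F2), it has a subgradient $e$ with $\|e\|\le d/3$ at some point $w$. Put $t:=\|w-u\|$. By the sum rule, $z-a=\lambda j-e$, where $a\in\partial f^*(w)$, $\|j\|=t$ and $\langle j,w-u\rangle=t^2$. Hence $\lambda t\ge2d/3$, and (3) gives
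$$\sigma^*(u,z)-\langle z,u\rangle\ge\langle z-a,w-u\rangle\ge t(\lambda t-d/3)\ge\frac{2d^2}{9\lambda}.$$
Letting $\lambda\downarrow0$, we conclude that $z\notin\mathcal D(\partial f)$.

By convexity, the sequences in (DL) lie in multiples of $C$ and $K$. So, by (F4), condition (DL) says that the weak$^*$ closure $\widetilde C$ of $C$ in $X^{**}$ is contained in $V$. We have $\widetilde C\subseteq\operatorname{dom}f^{**}\subseteq\overline R$. On the other hand, each $a\in R$ lies in a multiple of $\widetilde C$, because the net in (F3) satisfies $f(x_i)\le\langle x_i,w_i\rangle$, which is eventually bounded. This proves the last assertion. $\square$

**Lemma 4.3** *Let $z\in X^{**}$ and $0<\eta<1$. If $z\le\eta$ on $K$, there are $w\in X^*$ and $a\in\partial f^*(w)$ with $\|w\|\le\sqrt\eta$ and $\|a-z\|\le\sqrt\eta$.*

*Proof.* If $\|v\|\le1$ and $f^*(v)<+\infty$, then $v/\max\{1,f^*(v)\}\in K$, so $\langle z,v\rangle\le\eta+f^*(v)$. Thus $z\in\partial_\eta(f^*+\delta_{B_{X^*}})(0)$. Apply (F2), and note that the resulting point $w$ is interior to $B_{X^*}$. $\square$

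*Proof of Theorem 4.1.* By Theorem 3.1 and Lemma 4.2, it suffices to prove that (W) is equivalent to $R\subseteq V$.

Assume (W). Let $V_+$ be the set of elements of $X^{**}$ that are weak$^*$ l.s.c. on $K$. It is closed and invariant under translations by $X$. It contains $R$, because $\{0\}\times K\subseteq\{\varphi\le1\}$.

Take $z\in R$ and $0<\eta<1$. The convex function $z+\delta_K$ is weak$^*$ l.s.c. and vanishes at $0$. Hence there is $x\in X$ with $x-z\le\eta$ on $K$. By Lemma 4.3, $-z$ is within $\sqrt\eta$ of $R-x\subseteq V_+$. As $\eta$ is arbitrary, $-z\in V_+$, and so $z\in V$.

Assume now that $R\subseteq V$, so that $\mathcal D(\partial f)\subseteq V$. Let $(y_\alpha,v_\alpha)\to(\bar y,\bar v)$ in $(\{\varphi\le r\},\tau)$. We will prove that $\langle z,v_\alpha\rangle\to\langle z,\bar v\rangle$ for every $z\in V$. Consider
$$A:=\{a\in X^{**}\mid\langle a,\bar v\rangle\ge-1\ \text{ and }\ \langle a,v\rangle\le\varphi(y,v)+\|y\|+1\ \text{ for all }(y,v)\}.$$
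This set is closed and convex, and contains $0$. The argument has three steps.

(i) *For each $z\in V$ there are $x\in X$ and $a\in A\cap V$ with $\|x\|\le\|z\|$ and $\|z-x-a\|\le1$.*

Choose $\eta\in(0,1)$ with $(2\|z\|+1)\sqrt\eta\le1$ and $\eta+\sqrt\eta\,\|\bar v\|\le1$. By Goldstine's theorem, $z$ is the weak$^*$ limit of a net in $\|z\|B_X$. The restrictions of this net to $K$ converge to $z|_K$ weakly in $C(K)$. Indeed, the integral of a continuous affine function against a Radon probability measure on $K$ is its value at the barycenter. Mazur's theorem, applied in $C(K)\times\mathbb R$, gives $x\in\|z\|B_X$ with $|z-x|\le\eta$ on $K\cup\{\bar v\}$.

Apply Lemma 4.3 to $z-x$. We get $a\in\partial f^*(w)\subseteq V$ with $\|w\|\le\sqrt\eta$ and $\|z-x-a\|\le\sqrt\eta$. By the choice of $\eta$, we have $\langle a,w\rangle\le1$ and $\langle a,\bar v\rangle\ge-1$. Since $\varphi(y,v)=\sigma^*(v,y)$, inequality (3) gives
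$$\langle a,v\rangle\le\varphi(y,v)-\langle y,w\rangle+\langle a,w\rangle\le\varphi(y,v)+\|y\|+1.$$
So $a\in A$.

(ii) *$V\subseteq X+\varepsilon A$ for every $\varepsilon>0$.*

We iterate (i), as in the proof of the open mapping theorem. Take $z_0\in V$ and put $t_n:=2^{-n}\varepsilon$ for $n\ge1$. Applying (i) to $z_{n-1}/t_n$, we obtain $x_n\in X$ and $a_n\in A\cap V$ with
$$\|x_n\|\le\|z_{n-1}\|,\qquad z_n:=z_{n-1}-x_n-t_na_n\in V,\qquad\|z_n\|\le t_n.$$
The series $x:=\sum x_n$ converges in $X$, and $z_0-x=\sum t_na_n\in\varepsilon A$.

(iii) Take $z\in V$ and write $z=x+\varepsilon a$ as in (ii). By the definition of $A$,
$$\limsup\langle z,v_\alpha\rangle\le\langle x,\bar v\rangle+\varepsilon(r+\|\bar y\|+1)\le\langle z,\bar v\rangle+\varepsilon(r+\|\bar y\|+2).$$
Let $\varepsilon\downarrow0$ and apply the result also to $-z$. This proves (W). $\square$

**Remark 4.4** Condition (DL) holds whenever $f$ has weakly compact sublevel sets. For example, $\mathcal J$ is a bijection of $\mathcal H(\partial f)$ for the entropy $f(x)=\int_0^1x\log x$ on the positive cone of $L^1[0,1]$. Here the space is nonreflexive and the domain has empty interior.

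## 5 The extremal elements for duality maps

The functions used in the proof of Theorem 3.1 were designed not to be $\tau$-l.s.c. We have no such freedom with $\sigma$, which is determined by the graph. Our constructions use the following form of a reflexivity criterion of Pták [12] and James [9].

**Lemma 5.1** *Let $X$ be nonreflexive and let $(e_i,e_i^*)$ be a finite biorthogonal system in $X\times X^*$. There are bounded sequences $\{x_k\}\subseteq X$ and $\{g_k\}\subseteq X^*$ such that the sums $s_n:=x_1+\dots+x_n$ are bounded and*
$$\langle x_j,g_k\rangle=\delta_{jk},\qquad\langle x_k,e_i^*\rangle=\langle e_i,g_k\rangle=0.$$

*Proof.* The space $Y:=\bigcap_i\ker e_i^*$ is nonreflexive. Take $\zeta\in Y^{**}$ with $\operatorname{dist}(\zeta,Y)>1$, and put $s_0:=0$.

Given $s_0,\dots,s_{n-1}\in Y$, the norm of $\zeta$ on their annihilator equals its distance to their span. So some $g_n\in B_{Y^*}$ vanishes at these points and satisfies $\langle\zeta,g_n\rangle=1$. By Helly's lemma there is $s_n\in Y$ with $\|s_n\|\le2\|\zeta\|$ and $\langle s_n,g_k\rangle=1$ for $k\le n$.

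Put $x_n:=s_n-s_{n-1}$, and extend each $g_n$ to $X$ by letting it vanish at the $e_i$. $\square$

Whenever this lemma is used, $\xi\in X^{**}$ denotes a weak$^*$ cluster point of $\{s_n\}$. Thus $\langle\xi,v\rangle$ is a cluster point of the partial sums of $\sum_k\langle x_k,v\rangle$. In particular, $\langle\xi,g_k\rangle=1$ and $\langle\xi,e_i^*\rangle=0$.

For a given norm on $X\neq\{0\}$, define
$$\Pi:=\{(y,w)\mid\|y\|=\|w\|=\langle y,w\rangle=1\},\qquad P:=\operatorname{cl}\operatorname{conv}\Pi.$$

**Lemma 5.2** *The duality map satisfies $\mathcal J\varphi=\sigma$ if and only if $P$ is $\tau$-closed.*

*Proof.* The graph is $\bigcup_{t\ge0}t\Pi$, and $\pi=t^2$ on $t\Pi$. Let $\mu$ be the gauge of the closed, convex, symmetric set $P$. Then $\mu^2$ is l.s.c., convex and at most $\pi$ on the graph, so $\mu^2\le\sigma$. Also $\sigma\le t^2$ on $tP$, so $\sigma=\mu^2$. Now apply Proposition 2.1. $\square$

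Let $\mathcal N$ be the set of equivalent norms on $X$, with the topology of uniform convergence on $B_X$.

**Theorem 5.3** *Let $X$ be nonreflexive. The norms whose duality map satisfies $\mathcal J\varphi\ne\sigma$ form an open dense subset of $\mathcal N$. For each of them, the smallest closed enlargement of the duality map has a value which is not weak$^*$ closed.*

*Proof.* The last assertion follows from Proposition 2.1, since duality maps have full domain.

*Openness.* Let $\|\cdot\|_n\to\|\cdot\|$ in $\mathcal N$. Denote by $B_n$, $B_n^*$, $\Pi_n$, $P_n$ the unit balls and the sets associated with $\|\cdot\|_n$. Assuming that each $P_n$ is $\tau$-closed, we show that $P$ is too.

By (F5), applied in both norms, the Hausdorff distance between $\Pi_n$ and $\Pi$ tends to zero. The same then holds for $P_n$ and $P$. In particular, $P\subseteq P_n+\eta_n(B_n\times B_n^*)$ with $\eta_n\to0$. The set $P_n$ lies in $B_n\times B_n^*$ and projects onto $B_n$, so $B_n\times B_n^*\subseteq P_n+(\{0\}\times2B_n^*)$. Therefore
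$$P\subseteq(1+\eta_n)P_n+(\{0\}\times2\eta_nB_n^*).$$
The right-hand side is the sum of a $\tau$-closed set and a $\tau$-compact set, so it contains the $\tau$-closure of $P$. It also converges to $P$ in the Hausdorff distance. Hence $P$ is $\tau$-closed.

*Density.* Start from any norm in $\mathcal N$. Take a biorthogonal system $(e_1,e_1^*),(e_2,e_2^*)$ with $\|e_1\|=\|e_1^*\|=1$, and apply Lemma 5.1. For $0<\rho<1$ define
$$y_k:=e_1+\rho x_k,\qquad \ell_k:=(1-\rho^2)e_1^*+2\rho e_2^*+\rho g_k,\qquad b:=(1-\rho^2)e_1+\rho e_2.$$
Then
$$\langle y_j,\ell_k\rangle=1-\rho^2+\rho^2\delta_{jk},\qquad\langle b,\ell_k\rangle=1+\rho^4.$$
Let $U$ be the closed absolutely convex hull of $(1-\rho^2)B_X\cup\{b,y_1,y_2,\dots\}$, and put
$$B':=\{x\in U\mid|\langle x,\ell_k\rangle|\le1\text{ for all }k\}.$$
The norms of $b$, $y_k$ and $\ell_k$ are at most $1+O(\rho)$, uniformly in $k$. So $B'$ is the unit ball of an equivalent norm, which tends to the initial one as $\rho\downarrow0$.

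Fix $\rho$, and let $\Pi$ and $P$ refer to the new norm. Note that $(y_k,\ell_k)\in\Pi$. Let $Y_0$ be the closed convex hull of the $y_k$, and $L$ the weak$^*$ closed convex hull of the $\ell_k$. The new dual ball is
$$(B')^\circ=\operatorname{conv}(U^\circ\cup L\cup-L).$$

The functional $e_1^*$ equals $1$ at each $y_k$, and is at most $1-\rho^2$ at the other generators of $U$, including the negatives. Likewise, $b$ equals $1+\rho^4$ on $L$ and is at most $1$ on $U^\circ\cup-L$. All these sets are bounded. By convexity of distance functions, there is $M$ such that
$$\operatorname{dist}(y,Y_0)+\operatorname{dist}(w,L)\le M\,d(y,w)\qquad\text{on }B'\times(B')^\circ,\tag{4}$$
where
$$d(y,w):=\big(1-\langle y,e_1^*\rangle\big)+\big(1+\rho^4-\langle b,w\rangle\big).$$

Each $w\in L$ satisfies $\langle e_1,w\rangle=1-\rho^2$, $\langle x_k,w\rangle\ge0$ and $\sum_k\langle x_k,w\rangle\le\rho$. Hence $\langle\xi,w\rangle=\sum_k\langle x_k,w\rangle$ on $L$, and
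$$\langle y,w\rangle-(1-\rho^2)-\rho\langle\xi,w\rangle\le0\qquad\text{on }Y_0\times L.$$
The left-hand side is Lipschitz on bounded sets, and $\langle y,w\rangle=1$ on $\Pi$. So (4) yields a constant $M'$ such that
$$\rho^2-\rho\langle\xi,w\rangle\le M'd(y,w)\tag{5}$$
on $\Pi$. Both sides of (5) are affine and continuous, so (5) holds on $P$.

Finally, consider the averages $\frac1n\sum_{k\le n}(y_k,\ell_k)\in P$. Their first coordinates $e_1+\rho s_n/n$ converge in norm to $e_1$. Hence they have a $\tau$-cluster point $(e_1,\bar w)$, where $\bar w\in L$ and $\langle x_k,\bar w\rangle=0$ for all $k$. Then $\langle\xi,\bar w\rangle=0$ and $d(e_1,\bar w)=0$, so this point violates (5). Thus $P$ is not $\tau$-closed. $\square$

**Remark 5.4** The exceptional set of norms need not be empty. For the usual norm of $c_0$, the support function of $\Pi$ at $(u,z)\in\ell^1\times\ell^\infty$ is
$$\sup_n\Big\{|u_n+z_n|+\sum_{m\ne n}|u_m|\Big\}\ \ge\ \|u\|_1.$$
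It does not increase when $z$ is replaced by a truncation, and the truncations converge weak$^*$ to $z$. So $P$ is an intersection of $\tau$-closed half-spaces, and $\mathcal J\varphi=\sigma$. By Corollary 3.3, item 3 of the introduction is therefore strictly weaker than items 1 and 2 for an individual operator.

## 6 When the $\varepsilon$-subdifferential is the biggest enlargement

Suppose that $\partial_\varepsilon f=(\partial f)^\varepsilon$ for all $\varepsilon\ge0$, that is, $\varphi=f\oplus f^*$. Then every $h\in\mathcal H(\partial f)$ satisfies
$$\varphi\le\mathcal Jh\le\mathcal J\varphi=\varphi,$$
so $\mathcal J$ is constant. In a reflexive space this forces $\mathcal H(\partial f)$ to be a singleton. We show that the implication holds in no other space.

**Theorem 6.1** *On every nonreflexive Banach space there is a Lipschitz convex function $f$ such that*
$$\varphi_{\partial f}=f\oplus f^*\ne\sigma_{\partial f}.$$
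*For this function $\mathcal H(\partial f)$ is infinite, and $\mathcal J$ maps all its elements to $f\oplus f^*$.*

The function will be $f:=\max\{\nu-1,0\}$ for a nonzero continuous seminorm $\nu$. Given such a $\nu$, define
$$K:=\{v\in X^*\mid v\le\nu\},\qquad\Pi_\nu:=\{(y,w)\in X\times K\mid\nu(y)=\langle y,w\rangle=1\}.$$
For $v\in K$ and $z\in X^{**}$, put
$$\nu^\circ(v):=\sup_{\nu(y)\le1}\langle y,v\rangle,\qquad\bar\nu(z):=\sup_{w\in K}\langle z,w\rangle,\qquad N(v,z):=\sup_{(y,w)\in\Pi_\nu}\{\langle y,v\rangle+\langle z,w\rangle\}.$$
Note that $\bar\nu=\nu$ on $X$ and that $N(v,z)\le\nu^\circ(v)+\bar\nu(z)$.

**Lemma 6.2** *Suppose that*

(a) *$N(v,x)=\nu^\circ(v)+\nu(x)$ for all $v\in K$ and $x\in X$;*

(b) *$N(v,z)<\nu^\circ(v)+\bar\nu(z)$ for some $v\in K$ and $z\in X^{**}$ with $\bar\nu(z)>1$.*

*Then $f=\max\{\nu-1,0\}$ satisfies $\varphi_{\partial f}=f\oplus f^*\ne\sigma_{\partial f}$.*

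*Proof.* Direct computation gives $f^*=\nu^\circ$ on $K$, $f^*=+\infty$ off $K$, and $f^{**}=\max\{\bar\nu-1,0\}$. The graph of $\partial f$ consists of the points $(y,0)$ with $\nu(y)\le1$, together with the points $(y,sw)$ and $(ty,w)$, where $(y,w)\in\Pi_\nu$ and $0\le s\le1\le t$. Using (1), we get for $v\in K$
$$\sigma^*(v,z)=\max\{\nu^\circ(v),\,N(v,z)-1\},$$
$$(f\oplus f^*)^*(v,z)=\max\{\nu^\circ(v),\,\nu^\circ(v)+\bar\nu(z)-1\}.$$
If $v\notin K$, take $y$ with $\langle y,v\rangle>\nu(y)$. Since $\emptyset\ne\partial f(ty)\subseteq K$, we have $\sigma^*(v,z)\ge t(\langle y,v\rangle-\nu(y))-\bar\nu(z)$ for all $t>0$. So both conjugates are $+\infty$ in this case.

By (a), the two conjugates agree on $X^*\times X$, which says that $\varphi=f\oplus f^*$. By (b), they differ on $X^*\times X^{**}$, so $\sigma\ne f\oplus f^*$. $\square$

Condition (a) is modelled on the slice description of the Daugavet property [10, Lemma 2.2]. The guiding example is $C[0,1]$, which has that property while its dual does not. The argument with disjoint bumps used below is the usual one for such spaces. The task is to reproduce both features with a seminorm on an arbitrary nonreflexive space.

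*Proof of Theorem 6.1.* Take $e,e^*$ with $\langle e,e^*\rangle=1$ and apply Lemma 5.1. Let
$$\Gamma:=\{e^*+g_l+g_m-g_n\mid l,m,n\text{ even}\},$$
and let $\{\gamma_j\}$ be a sequence in $\Gamma$ that takes each value infinitely often. Put $\Omega:=\mathbb N\times[0,1]$. Choose functions $c_k\in C_0(\Omega)$, indexed by the odd $k$, with dense linear span and $\sum_k\|c_k\|_\infty\le1$. For $\omega=(j,t)\in\Omega$, define
$$w_\omega:=\gamma_j+\sum_{k\text{ odd}}c_k(\omega)g_k.$$
The map $\omega\mapsto w_\omega$ is bounded and norm continuous, and
$$\sup_{t}\|w_{(j,t)}-\gamma_j\|\to0\qquad\text{as }j\to\infty.\tag{6}$$

Define $A:X\to C_b(\Omega)$ by $Ax(\omega):=\langle x,w_\omega\rangle$, and let $\nu(x):=\|Ax\|_\infty$. Then $K$ is the weak$^*$ closed absolutely convex hull of the $w_\omega$. We have $Ae=1$, and $Ax_k=c_k$ for odd $k$. Hence
$$C_0(\Omega)\subseteq\overline{A(X)}.\tag{7}$$

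*Verification of* (a). Take $v\in K$, $x\in X$ and $\varepsilon>0$. Changing the signs of both $v$ and $x$ if necessary, assume that $\sup Ax=\nu(x)$. Then $O:=\{Ax>\nu(x)-\varepsilon\}$ is a nonempty open subset of $\Omega$. Choose $y_0$ with $\nu(y_0)<1$ and $\langle y_0,v\rangle>\nu^\circ(v)-\varepsilon$. By the Hahn–Banach theorem, $v=\mu\circ A$ for some $\mu\in C_b(\Omega)^*$ with $\|\mu\|\le1$.

Take continuous functions $\theta_n:\Omega\to[0,1]$, $n\ge1$, each attaining the value $1$, with pairwise disjoint compact supports in $O$. The functions $d_n:=\theta_n(1-Ay_0)$ have disjoint supports and norm at most $2$, so $\sum_n|\mu(d_n)|\le2$. Fix $n$ with $|\mu(d_n)|<\varepsilon$, and put
$$F:=Ay_0+d_n=(1-\theta_n)Ay_0+\theta_n.$$
Then $\max F=1$. Moreover, $F\ge-\nu(y_0)$ everywhere, and $|F|\le\nu(y_0)$ off the support of $\theta_n$.

By (7), there is $y\in X$ with
$$\|Ay-F\|_\infty<\min\{\varepsilon,(1-\nu(y_0))/2\}.$$
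It follows that $|\nu(y)-1|<\varepsilon$, and that $\nu(y)=Ay(\omega)>0$ for some $\omega$ in the support of $\theta_n$. Thus $(y/\nu(y),w_\omega)\in\Pi_\nu$ and $\langle x,w_\omega\rangle>\nu(x)-\varepsilon$. Also
$$\langle y/\nu(y),v\rangle\ge\langle y,v\rangle-\varepsilon\ge\mu(F)-2\varepsilon\ge\nu^\circ(v)-4\varepsilon.$$
This proves (a).

*Verification of* (b). Let $L$ be the weak$^*$ closed convex hull of $\Gamma$. By (6) and the choice of $\{\gamma_j\}$, we have $L\subseteq K$. We claim that $K$ is the *norm* closed convex hull of $L\cup E$, where
$$E:=(-L)\cup\{\pm w_\omega\mid\omega\in\Omega\}.$$
Indeed, the closed absolutely convex hull $K_n$ of $\{w_{(j,t)}\mid j\le n,\ t\in[0,1]\}$ is norm compact. For $\eta>0$, the set $\operatorname{conv}(K_n\cup L\cup-L)+\eta B_{X^*}$ is therefore weak$^*$ compact and absolutely convex. By (6), for large $n$ it contains every $w_\omega$, and hence $K$. The claim follows.

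Let $g$ be a weak$^*$ cluster point of the sequence $\{g_{2l}\}$. It vanishes at $e$ and at every $x_k$, so $\langle\xi,g\rangle=0$. Define
$$z:=e-\xi,\qquad v:=-(e^*+g).$$
Since $v\in-L$ and $\langle-e,v\rangle=1=\nu(e)$, we have $v\in K$ and $\nu^\circ(v)=1$.

Each $s_n$ takes values in $[-1,2]$ on $\Gamma$, and hence on $L$. So $\xi$ and $z$ also take values in $[-1,2]$ on $L$. Moreover, $\langle z,w_\omega\rangle=-\sum_kc_k(\omega)\in[-1,1]$. Therefore
$$z\le2\ \text{ on }L,\qquad z\le1\ \text{ on }E.\tag{8}$$
The value $2$ is attained at $e^*+2g-g_2\in L$. By the claim, $\bar\nu(z)=2$.

Now take $(y,w)\in\Pi_\nu$, and put $s:=1-\langle y,v\rangle\ge0$ and $t:=2-\langle z,w\rangle\ge0$. Thus $\langle y,e^*+g\rangle=-1+s$. For even $m,n$, the point $e^*+g+g_m-g_n$ belongs to $L\subseteq K$, so $\langle y,g_m-g_n\rangle\ge-s$. Exchanging $m$ and $n$, and then passing to the cluster point, we get
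$$|\langle y,g_m-g_n\rangle|\le s,\qquad|\langle y,g_m-g\rangle|\le s.$$
Consequently $y\le-1+3s$ on $\Gamma$, and hence on $L$. Together with (8), this shows that
$$\langle y,w'\rangle\le-1+3s+2\big(2-\langle z,w'\rangle\big)$$
for $w'\in L$. The inequality also holds for $w'\in E$, where its right-hand side is at least $1$. By the claim, it holds on $K$.

Taking $w'=w$ gives $3s+2t\ge2$, so $s+t\ge2/3$. Hence
$$N(v,z)\le3-\tfrac23<3=\nu^\circ(v)+\bar\nu(z),$$
which is (b).

Lemma 6.2 now gives the first assertion of the theorem. Choose a point $p_0$ and a continuous affine $m\le\sigma$ with $m(p_0)>\varphi(p_0)$. The functions $\max\{\varphi,m-\eta\}$, for small $\eta>0$, are distinct elements of $\mathcal H(\partial f)$, so this family is infinite. We saw at the beginning of the section that $\mathcal J$ is constant on it. $\square$

Combining Corollary 3.3 and Theorems 5.3 and 6.1 with [5, Remark 5.4], we obtain the converse of that remark in the following form.

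**Corollary 6.3** *For a real Banach space $X$, the following are equivalent.*

1. *$X$ is reflexive.*
2. *$\mathcal J$ is a bijection of $\mathcal H(T)$ when $T$ is the duality map of $X$.*
3. *$\mathcal J\varphi_T=\sigma_T$ for every maximal monotone $T$ on $X$.*
4. *$\mathcal J\varphi_T=\sigma_T$ for the duality maps of all norms in some nonempty open subset of $\mathcal N$.*
5. *Whenever the $\varepsilon$-subdifferential of a Lipschitz convex function $f$ on $X$ is the biggest enlargement of $\partial f$, it is also the smallest closed one.*

## References

[1] S. Armeniakos and A. Daniilidis. Characterizing maximal monotone operators with unique representation. arXiv:2510.09368, 2025.

[2] B. Bollobás. An extension to the theorem of Bishop and Phelps. *Bull. London Math. Soc.*, 2:181–182, 1970.

[3] J. Borwein, S. Fitzpatrick and R. Girgensohn. Subdifferentials whose graphs are not norm$\times$weak$^*$ closed. *Canad. Math. Bull.*, 46:538–545, 2003.

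[4] A. Brøndsted and R. T. Rockafellar. On the subdifferentiability of convex functions. *Proc. Amer. Math. Soc.*, 16:605–611, 1965.

[5] R. S. Burachik and B. F. Svaiter. Maximal monotone operators, convex functions and a special family of enlargements. *Set-Valued Analysis*, 10:297–316, 2002. Numbering follows the preprint of June 28, 2000.

[6] L. Cheng and S. Luo. On order preserving and order reversing mappings defined on cones of convex functions. arXiv:1708.06548, 2017.

[7] S. Fitzpatrick. Representing monotone operators by convex functions. *Proc. Centre Math. Anal. Austral. Nat. Univ.*, 20:59–65, 1988.

[8] A. Grothendieck. Critères de compacité dans les espaces fonctionnels généraux. *Amer. J. Math.*, 74:168–186, 1952.

[9] R. C. James. Weak compactness and reflexivity. *Israel J. Math.*, 2:101–119, 1964.

[10] V. M. Kadets, R. V. Shvidkoy, G. G. Sirotkin and D. Werner. Banach spaces with the Daugavet property. *Trans. Amer. Math. Soc.*, 352:855–873, 2000.

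[11] M. Marques Alves and B. F. Svaiter. Brøndsted–Rockafellar property and maximality of monotone operators representable by convex functions in non-reflexive Banach spaces. *J. Convex Anal.*, 15:693–706, 2008.

[12] V. Pták. Biorthogonal systems and reflexivity of Banach spaces. *Czechoslovak Math. J.*, 9:319–326, 1959.

[13] R. T. Rockafellar. Local boundedness of nonlinear, monotone operators. *Michigan Math. J.*, 16:397–407, 1969.

[14] R. T. Rockafellar. On the maximal monotonicity of subdifferential mappings. *Pacific J. Math.*, 33:209–216, 1970.

[15] B. F. Svaiter. A family of enlargements of maximal monotone operators. *Set-Valued Analysis*, 8:311–328, 2000.

[16] B. F. Svaiter. Fixed points in the family of convex representations of a maximal monotone operator. *Proc. Amer. Math. Soc.*, 131:3851–3859, 2003.

[17] M. D. Voisei and C. Zălinescu. Strongly-representable monotone operators. *J. Convex Anal.*, 16:1011–1033, 2009.
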